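\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}

\title{Limits of nonlinear Gramian synthesis for underactuated networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

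\begin{abstract}
We study how far the trajectory-dependent Gramian synthesis of Tamekue and Ching extends to underactuated systems. In every dimension $d=4n+2$ we construct an autonomous analytic system with $d/2$ inputs and dimension-free bounds on the first two derivatives of the drift. Its Gramian is coercive uniformly over all controls and initial states. From the origin and in unit time, every target in a certain unit ball can be reached with energy bounded by an absolute constant. For these targets the synthesis map has fixed points, and each of them has energy at least $\exp((3/2)^n)$.

We also characterize, by a shortest-path condition, the sets of driver nodes for which the Gramian is uniformly coercive for every drift compatible with a given directed graph. On some graphs this requires $(d-1)/2$ drivers, although two give the same guarantee for the Gramian of the homotopy continuation method. Under the shortest-path condition, the smallest eigenvalue on a short horizon $T$ is at least a constant times $T^\nu$. The worst exponent $\nu$ is $d^{\Theta(d)}$, compared with $2d-1$ for linear time-invariant systems.
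\end{abstract}

\noindent\textbf{Keywords.} Nonlinear controllability; controllability Gramians; fixed-point synthesis; underactuated networks; control energy; zero forcing.

\smallskip
\noindent\textbf{MSC codes.} 93B05, 93C10, 93B70, 05C50.

\section{Introduction}\label{s:intro}
We consider the problem of steering the system
\begin{equation}\tag{$\Sigma$}\label{eq:system}
\dot x(t)=N_t(x(t))+Bu(t),\qquad x(0)=x^0,\quad t\in[0,T],
\end{equation}
to a target $x^1$, where $x(t)\in\R^d$ is the state, $u(t)\in\R^k$ is the control, $N_t$ is a globally Lipschitz drift and $B$ is a constant matrix. The energy of a control is $\|u\|_2^2$. Our interest is in the underactuated case $k<d$, which includes Hopfield and Lur'e networks in which only some nodes receive an input.

Tamekue and Ching~\cite{TC} attach to every control $u$ a Gramian $\cN_\tau(u)$, built from the differential of the \emph{uncontrolled} flow at the points of the controlled trajectory. The minimum-energy formula of linear theory then becomes a map on controls, and the fixed points of this map steer the system. A lower bound on $\cN_\tau$ gives an upper bound on their energy. For fully actuated systems, \cite[Proposition~3.19]{TC} provides such a bound for all controls and initial states. For $k<d$, the general results of~\cite{TC} cover a small ball of targets. The sequel~\cite{TYC} introduces a second, minimum-energy synthesis, treats planar systems with one input, and leaves coercivity in high-dimensional underactuated systems as an open problem. In the two low-dimensional comparisons of~\cite[Section~IV-C]{YTCC}, the two syntheses have nearly the same energy. An older approach is the homotopy continuation method (HCM)~\cite{Sussmann,Chitour}. It uses the Gramian $M(u)$ of the linearization along the controlled trajectory.

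For linear networks, both structure and cost have been studied in depth. Controllability for all admissible weights~\cite{MY} is characterized by zero forcing~\cite{MZC,JWTC}, and time-varying weights are treated in~\cite{RHS}. Graph distances give a sufficient condition for positive Laplacian weights~\cite{YAE}, and this condition is strictly stronger than zero forcing~\cite{YSAK}. With few inputs, the energy can be exponential in $d$~\cite{PZB}. For a controllable time-invariant pair, the smallest Gramian eigenvalue is at least a constant times $T^{2d-1}$ as $T\to0$~\cite{Seidman}; see~\cite{TZ} for finer expansions. These results do not separate $\cN_T$ from $M$, because the two agree for linear drifts. We show that for nonlinear networks they behave very differently.

The paper makes four contributions.
\textit{(i) A doubly exponential energy gap:} We give systems of dimension $d=4n+2$ for which $\cN_\tau$ is uniformly coercive and $M$ is uniformly coercive with a dimension-free constant. For $T=1$, $x^0=0$ and a unit ball of targets, the minimum energy is $O(1)$, while every fixed point of the synthesis map of~\cite{TC} has energy at least $\exp((3/2)^n)$ (Theorem~\ref{thm:energy}).
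\textit{(ii) An exact structural condition:} When inputs act on individual nodes, $\cN_\tau$ is uniformly coercive for all drifts compatible with a graph if and only if every nonempty set of nodes is joined to some driver by a unique shortest path whose gains stay away from zero (Theorem~\ref{thm:criterion}).
\textit{(iii) The number of inputs:} This guarantee can require $(d-1)/2$ drivers on a graph where two suffice for $M$. The gap is the largest possible up to an additive constant (Corollary~\ref{cor:inputs}).
\textit{(iv) Short horizons:} Under the condition in (ii), the worst exponent of $T$ in the coercivity bound is $d^{\Theta(d)}$ (Theorems~\ref{thm:criterion} and~\ref{thm:exponent}).

Section~\ref{s:prereq} recalls the two Gramians and the synthesis map. Section~\ref{s:networks} states the structural results, and Section~\ref{s:energy} proves the energy gap. Section~\ref{s:conclusion} lists what remains open. The other proofs are in Appendix~\ref{s:proofs}.

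\begin{notation}
We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the $L^2$ norm in time. The canonical basis vectors are $e_i$. The indicator of a set $X$ is $\one_X$, and $\one=(1,\dots,1)^\top$. Controls belong to $L^\infty((0,T);\R^k)$, and $x_u$ is the solution of~\eqref{eq:system}. Throughout, $d\ge2$.
\end{notation}

\begin{assumption}\label{ass:drift}
As in~\cite{TC}, every drift is measurable and bounded in $t$ for fixed $x$, and $C^2$ in $x$. There are constants with $\|DN_t(x)\|\le\Lambda_1$ and $\|D^2N_t(x)\|\le\Lambda_2$ for all $(t,x)$.
\end{assumption}

\section{Prerequisites and Gramian maps}\label{s:prereq}
Let $\Phi_{s,t}$ be the flow of $N$ from time $s$ to time $t$. Let $R_u(t,s)$ be the transition matrix of $\dot\xi=DN_t(x_u(t))\xi$. For $\tau\in\{0,T\}$, set
\begin{align}
\cN_\tau(u,x^0)&=\int_0^T D\Phi_{t,\tau}(x_u(t))\,BB^\top D\Phi_{t,\tau}(x_u(t))^\top dt,\label{eq:N}\\
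M(u,x^0)&=\int_0^T R_u(T,t)\,BB^\top R_u(T,t)^\top dt.\label{eq:M}
\end{align}
We often omit $x^0$. The choices $\tau=0$ and $\tau=T$ correspond to the forward and backward representations of~\cite{TC}. Either Gramian is called \emph{uniformly coercive with constant $c>0$} if its smallest eigenvalue is at least $c$ for all $u$ and $x^0$. For $\cN_\tau$, this says that the feasible coercivity class $\mathcal F(1/c)$ of~\cite{TC} is all of $L^\infty$ for every $x^0$.

Put $y_\tau=\Phi_{T,\tau}(x^1)-\Phi_{0,\tau}(x^0)$. Wherever $\cN_\tau(u)$ is invertible, the \emph{synthesis map} is
\begin{equation}\label{eq:S}
\cS_\tau(u)(t)=B^\top D\Phi_{t,\tau}(x_u(t))^\top\lambda,\qquad \lambda=\cN_\tau(u)^{-1}y_\tau .
\end{equation}
One has $\frac{d}{dt}\Phi_{t,\tau}(x_u(t))=D\Phi_{t,\tau}(x_u(t))Bu(t)$; see \cite[Theorem~3.2]{TC}. Hence every fixed point $u=\cS_\tau(u)$ satisfies
\begin{equation}\label{eq:identity}
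x_u(T)=x^1,\qquad \|u\|_2^2=\lambda^\top y_\tau .
\end{equation}

The next lemma records two standard arguments. The first is the usual fixed-point proof of controllability, as in~\cite{DK} and \cite[Theorem~3.40]{Coron}. The second is the path lifting of~\cite{Sussmann,Chitour}.

\begin{lemma}\label{lem:standard}
Let $x^0,x^1\in\R^d$.
\begin{enumerate}
\item If $\cN_\tau$ is uniformly coercive with constant $c$, then $\cS_\tau$ has a fixed point, and every fixed point has energy at most $|y_\tau|^2/c$.
\item If $M$ is uniformly coercive with constant $c$, then some control of energy at most $|y_T|^2/c$ steers $x^0$ to $x^1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The feedback $B^\top D\Phi_{t,\tau}(x)^\top\lambda$ is bounded and Lipschitz in $x$. It generates a control $u_\lambda$ that depends continuously on $\lambda$. The bounded continuous map $\lambda\mapsto\cN_\tau(u_\lambda)^{-1}y_\tau$ has a fixed point by Brouwer's theorem. Together with~\eqref{eq:identity}, this proves the first assertion.

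Let $\cE(u)=x_u(T)$, so that $M(u)=D\cE(u)D\cE(u)^*$. The equation $du/d\sigma=D\cE(u)^*M(u)^{-1}y_T$ has a bounded, locally Lipschitz right-hand side on $L^\infty$. Along its solution from $u=0$, we have $d\cE(u)/d\sigma=y_T$ and $\|du/d\sigma\|_2\le|y_T|/\sqrt c$. Take $\sigma=1$.
\end{proof}

\section{Network dynamics with inputs at driver nodes}\label{s:networks}

\subsection{Compatible drifts and driver sets}
A \emph{network} is a directed graph on $V=\{1,\dots,d\}$, without loops or parallel edges, in which every edge is labelled \emph{firm} or \emph{loose}. The labels play the role of the nonzero and the arbitrary entries in the pattern matrices of~\cite{JWTC}. A set $\cD\subset V$ of \emph{drivers} defines $B=[e_i]_{i\in\cD}$.

Fix $\kappa\ge1$ and a sign $\varsigma_{ij}=\pm1$ for every firm edge $i\to j$. Let $\cA(\varsigma,\kappa)$ be the compact convex set of matrices $A$ whose entries have modulus at most $\kappa$ and which satisfy
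\[
A_{ji}=0\ \text{ if $i\ne j$ and $i\to j$ is not an edge},\qquad
\varsigma_{ij}A_{ji}\ge1/\kappa\ \text{ if $i\to j$ is firm}.
\]
We call $A_{ji}$ the \emph{gain} of $i\to j$. A drift is \emph{$\kappa$-compatible} if, for some $\varsigma$, one has $DN_t(x)\in\cA(\varsigma,\kappa)$ for all $(t,x)$. It is \emph{compatible} if this holds for some $\kappa$.

\begin{definition}\label{def:isolating}
A vertex $i$ \emph{isolates} a nonempty set $X\subset V$ if there is exactly one shortest directed path from $i$ to $X$, and all edges of this path are firm. Paths of length zero are allowed. The driver set $\cD$ is \emph{isolating} if every nonempty $X\subset V$ is isolated by some driver.
\end{definition}

\begin{remark}\label{rmk:greedy}
The condition can be checked in polynomial time. Start from $X=V$. As long as a driver isolates $X$, delete the endpoint of its path from $X$. The same path isolates every subset of $X$ that contains this endpoint. Hence $\cD$ is isolating exactly when all vertices get deleted. The order of deletion is a pseudo-monotonically increasing sequence of distances in the sense of~\cite{YAE}. We additionally require the paths to be unique and firm, because our gains may have either sign.
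\end{remark}

We will compare this with zero forcing. Colour the drivers black and the other vertices white. If a black vertex $i$ has exactly one white out-neighbour $j$, and $i\to j$ is firm, then $i$ \emph{forces} $j$ to become black. The set $\cD$ is \emph{zero forcing} if repeated use of this rule makes every vertex black.

\subsection{Coercivity results}

\subsubsection{Exact structural conditions}
For the HCM Gramian, the answer is a uniform version of known linear results~\cite{MZC,RHS,JWTC}. A short proof is included in Section~\ref{ss:forcing}.

\begin{proposition}\label{pro:forcing}
If $\cD$ is zero forcing, then $M$ is uniformly coercive for every compatible drift and every $T>0$. Otherwise, some compatible linear time-invariant drift makes~\eqref{eq:system} uncontrollable.
\end{proposition}

For $\cN_\tau$ the answer is different. The following theorem is proved in Section~\ref{ss:criterion}.

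\begin{theorem}\label{thm:criterion}
Fix a network, a driver set $\cD$, a horizon $T>0$ and $\tau\in\{0,T\}$. The following are equivalent:
\begin{enumerate}
\item $\cD$ is isolating;
\item $\cN_\tau$ is uniformly coercive for every compatible drift;
\item $\cN_\tau$ is uniformly coercive for every autonomous compatible drift of class $C^\infty$.
\end{enumerate}
Suppose these hold, and let $q\ge2$ be an integer such that the paths in Definition~\ref{def:isolating} can be chosen of length less than $q$. One may always take $q=d$. Then every $\kappa$-compatible drift satisfies
\begin{equation}\label{eq:lower}
\lambda_{\min}\big(\cN_\tau(u,x^0)\big)\ \ge\ \Big(\frac{\min\{T,1\}}{6d\kappa^2}\Big)^{6q^{d+1}}\qquad\text{for all }u\text{ and }x^0 .
\end{equation}
\end{theorem}

The difference comes from the definitions. The whole integrand of~\eqref{eq:M} is determined by one time-varying linear system. In~\eqref{eq:N}, each time $t$ has its own free trajectory, and therefore its own linear system.

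To make this precise, fix $\varsigma$, $\kappa$ and $\lambda\in\R^d$, and define
\begin{equation}\label{eq:mu}
\mu_\lambda(s)=\inf\big\{|B^\top p(s)|:\ \dot p=A(r)^\top p,\ \ p(0)=\lambda,\ \ A:[0,s]\to\cA(\varsigma,\kappa)\text{ measurable}\big\}.
\end{equation}
Reversing time in $A$ shows that $\mu_\lambda(s)$ is also the infimum of $|B^\top R^\top\lambda|$ over the transition matrices $R$ of such systems $\dot\xi=A(r)\xi$ from $0$ to $s$. The function $\mu_\lambda$ is locally Lipschitz. Every drift with Jacobian in $\cA(\varsigma,\kappa)$ satisfies $\lambda^\top\cN_T(u)\lambda\ge\int_0^T\mu_\lambda^2$. The next lemma, proved in Section~\ref{ss:realization}, gives a converse with a single autonomous drift and a larger $\kappa$.

\begin{lemma}\label{lem:realization}
Let $\cD$ be zero forcing, and fix $\varsigma$ and $\kappa$. There is an autonomous, $3d\kappa$-compatible drift of class $C^\infty$ such that, for all $\lambda,x^0\in\R^d$ and $0<T\le1/(3d\kappa)$,
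\[
\inf_u\ \lambda^\top\cN_T(u,x^0)\lambda\ \le\ 9\int_0^T\mu_\lambda(s)^2\,ds .
\]
\end{lemma}

\begin{remark}
Suppose that the drift is autonomous and that the firm gains never vanish but may tend to zero at infinity, as for sigmoid activations. For fixed $u$ and $x^0$, the free trajectories in~\eqref{eq:N} stay in a compact set. If $\cD$ is isolating, the proof of~\eqref{eq:lower} therefore shows that $\cN_\tau(u,x^0)$ is invertible, although not uniformly. This extends the invertibility found in the planar Hopfield example of~\cite{TC} to every dimension.
\end{remark}

\subsubsection{The number of inputs}
Let $k_M$ be the least number of drivers for which $M$ is uniformly coercive for all compatible drifts. Define $k_\cN$ in the same way for $\cN_\tau$. The \emph{fan} consists of a path on $d-1$ vertices and a hub adjacent to all of them, with every edge firm and present in both directions.

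\begin{corollary}\label{cor:inputs}
Every network satisfies $k_M\le k_\cN\le(d+k_M)/2$. The fan satisfies $k_M\le2$ and $k_\cN\ge(d-1)/2$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:criterion}, an isolating set makes every compatible linear system controllable. It is therefore zero forcing, and $k_M\le k_\cN$.

Now run the forcing rule from a set of size $k_M$. Each vertex forces at most once, so the forcing edges partition $V$ into $k_M$ paths. Take as drivers the first, third, fifth, \dots\ vertices of each path. There are at most $(d+k_M)/2$ of them. Let $X$ be nonempty and contain no driver, and let $j$ be the first vertex of $X$ to become black. The vertex that forces $j$ is a driver, and $j$ is its only out-neighbour in $X$. Thus it isolates $X$.

In the fan, the hub and one end of the path form a zero forcing set. In the procedure of Remark~\ref{rmk:greedy}, each driver deletes at most one vertex at each distance from itself. All distances in the fan are at most two, so a deletion at distance two must be the last one. Hence $d\le2k_\cN+1$.
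\end{proof}

A related gap, between zero forcing and metric dimension, is studied in~\cite{EKY}.

\subsubsection{The coercivity constant on short horizons}
The exponent of $T$ in~\eqref{eq:lower} is $d^{O(d)}$. The next result, proved in Section~\ref{ss:exponent}, shows that it cannot be replaced by $d^{o(d)}$, whatever constant depending on the drift is put in front.

\begin{theorem}\label{thm:exponent}
For every $n\ge2$ there are a network with $d=5n$ vertices, an isolating driver set, and an autonomous $18d$-compatible drift of class $C^\infty$ such that
\[
\inf_u\ \lambda_{\min}\big(\cN_T(u,x^0)\big)\le T^{(n+1)!}\qquad\text{for all }x^0\in\R^d\text{ and }0<T\le\frac1{18d}.
\]
\end{theorem}

Other dimensions are obtained by adding up to four drivers without edges.

\section{Lur'e dynamics with doubly exponential synthesis energy}\label{s:energy}
A small coercivity constant makes the energy bound in Lemma~\ref{lem:standard} large. By itself this says nothing about the controls that the synthesis produces. We now show that those controls can be doubly exponentially expensive on a system that is cheap to steer.

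Let $\psi(r)=\log\cosh r$. Then $\psi'=\tanh$, $0<\psi''\le1$ and $\psi(r)\ge\max\{0,|r|-1\}$. For $n\ge1$ and $\theta,\varepsilon\in(0,1)$, consider
\begin{equation}\tag{$\Sigma_n$}\label{eq:example}
\begin{aligned}
&\dot a_0=u_0,\qquad \dot v_0=\varepsilon a_0-\sum_{m=1}^n2^{-m}\psi(b_m),\\
&\dot a_m=u_m,\qquad \dot w_m=a_m,\qquad \dot v_m=w_m-\theta\,\psi(a_{m-1}),\qquad \dot b_m=\psi(w_m)+\tilde u_m,
\end{aligned}
\end{equation}
where $1\le m\le n$ in the second line. There are $d=4n+2$ states and $k=2n+1$ inputs, and $\|B\|=1$.

The drift has the Lur'e form $N(x)=Ax+W\psi(x)$, with $\psi$ applied to each coordinate. In each of $A$ and $W$, the rows have disjoint supports and norm at most one. Hence Assumption~\ref{ass:drift} holds with $\Lambda_1=2$ and $\Lambda_2=1$ for every $n$. Moreover, $N$ is real analytic and $N(0)=0$.

\begin{theorem}\label{thm:energy}
There are absolute constants $\theta,\varepsilon\in(0,1)$ and $c>0$ such that, for every $n\ge1$, $T=1$ and $\tau\in\{0,1\}$, system~\eqref{eq:example} has the following properties.
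\begin{enumerate}
\item $M$ is uniformly coercive with constant $c$. In particular, every $x^1\in\R^d$ can be reached from the origin with energy at most $|x^1|^2/c$.
\item $\cN_\tau$ is uniformly coercive, with a constant depending on $n$. In particular, $\cS_\tau$ has a fixed point for every $x^0$ and $x^1$.
\item If $x^0=0$ and $|x^1-2e_{v_0}|\le1$, then every fixed point $u$ of $\cS_\tau$ satisfies
\[
\|u\|_2^2\ \ge\ \exp\big((3/2)^n\big).
\]
\end{enumerate}
\end{theorem}

The mechanism is as follows. Raising $v_0$ requires moving $a_0$. This lowers $v_1$, which must be restored through $w_1$, and so on along the chain. A control can do this slowly while holding $b_m$ at zero. The synthesis~\eqref{eq:S}, however, looks along free trajectories, on which $b_m$ drifts away whenever $|w_m|$ is large. We will see that it allows large values of $|w_m|$ only on a small set of times. This makes $\int|a_m|$ superlinear in $\int|a_{m-1}|$. The idea of chaining a superlinear inequality to obtain doubly exponential growth is familiar from Khachiyan's example in semidefinite programming; see~\cite{PT}. We also use it for Theorem~\ref{thm:exponent}.

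We need one estimate on the adjoint equation, proved in Section~\ref{ss:adjoint}.

\begin{lemma}\label{lem:adjoint}
There are absolute constants $\theta\in(0,1)$ and $C_1\ge1$ such that, for $T=1$ and all $n\ge1$, $\varepsilon\in(0,1)$, $\tau\in\{0,1\}$, $u$, $x^0$ and $\lambda$,
\[
|\lambda|\le\frac{C_1}{\varepsilon}\big(\lambda^\top M(u)\lambda\big)^{1/2},
\qquad
|\lambda|\le C_1\Big(\big(\lambda^\top\cN_\tau(u)\lambda\big)^{1/2}+|\lambda_{v_0}|\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
Take $\theta$ from Lemma~\ref{lem:adjoint}. The constants $C_2$, $C_3$ and $Q_*$ below do not depend on $n$ or $\varepsilon$, and we choose $\varepsilon$ at the end. The first assertion follows from Lemmas~\ref{lem:adjoint} and~\ref{lem:standard}, with $c=\varepsilon^2/C_1^2$.

For the second assertion, declare the edges $a_0\to v_0$ and $a_m\to w_m\to v_m$ firm. Declare the edges $a_{m-1}\to v_m$ and $w_m\to b_m\to v_0$ loose. The drift is $\varepsilon^{-1}$-compatible, and the drivers are the $a_m$ and the $b_m$. Let $X$ be nonempty and contain no driver. If $X=\{v_0\}$, then $a_0$ isolates it. Otherwise, let $m\ge1$ be the largest index such that $X$ meets $\{w_m,v_m\}$. Then $a_m$ isolates $X$ by a path of length one or two. Theorem~\ref{thm:criterion} applies with $q=3$, and Lemma~\ref{lem:standard} gives a fixed point.

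For the third assertion, let $u$ be a fixed point, with multiplier $\lambda$ as in~\eqref{eq:S}. Along its trajectory, put
\[
E=\|u\|_2^2,\qquad \gamma=\lambda_{v_0},\qquad \alpha_m=\int_0^1|a_m|\,dt,\qquad P=\varepsilon\alpha_0 .
\]
Since $x^0=0$, we have $\alpha_m\le\sqrt E$ and $\sup|w_m|\le\alpha_m$.

\medskip\noindent\textbf{Step 1: consequences of the endpoint condition.}
The target satisfies $v_0(1)\ge1$ and $|v_m(1)|\le1$ for $m\ge1$. Integrating the equation for $v_0$ gives $P\ge1+\sum_m2^{-m}\int_0^1\psi(b_m)\,dt$. Thus $P\ge1$ and $\int_0^1|b_m|\,dt\le1+2^m(P-1)$. Using also the equation for $v_m$, we obtain
\begin{equation}\label{eq:budget}
\int_0^1(|b_m|+3)\,dt\le2^{m+1}P,\qquad \int_0^1w_m\,dt\ge\theta\alpha_{m-1}-2\qquad(1\le m\le n).
\end{equation}
Next, $|y_\tau|\le3e^2$, because $|x^1|\le3$, $N(0)=0$ and $\Lambda_1=2$. By~\eqref{eq:identity} and Lemma~\ref{lem:adjoint},
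\[
E\le3e^2C_1\big(\sqrt E+|\gamma|\big).
\]
Put $C_2=6e^2C_1$ and require $\varepsilon\le1/C_2$. Then $\sqrt E\ge\alpha_0\ge1/\varepsilon\ge C_2$, and hence
\begin{equation}\label{eq:gamma}
E\le C_2|\gamma| .
\end{equation}

\medskip\noindent\textbf{Step 2: the control $\tilde u_m$.}
Define $Q_m=\alpha_m/(2^{m+1}P)$, so that $Q_0=1/(2\varepsilon)$. Fix $m\ge1$, write $Q=Q_{m-1}$, and suppose $Q>0$. Under the free flow, the coordinate $b_m$ affects only itself and $v_0$. Hence~\eqref{eq:S} gives $\tilde u_m=\lambda_{b_m}-2^{-m}\gamma I$, where
\[
I(t)=\int_0^{\tau-t}\tanh\Big(b_m(t)+\int_0^r\psi\big(w_m(t)+a_m(t)\rho\big)\,d\rho\Big)dr .
\]
With the constant $\bar I=2^m\lambda_{b_m}/\gamma$, inequality~\eqref{eq:gamma} yields
\begin{equation}\label{eq:almostconstant}
\|I-\bar I\|_2\le\frac{2^m\sqrt E}{|\gamma|}\le\frac{2^mC_2}{\sqrt E}\le\frac{2^mC_2}{\alpha_{m-1}}\le\frac{C_2}{Q}.
\end{equation}

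Write $s=|\tau-t|$. Clearly $|I(t)|\le s$. We claim that
\begin{equation}\label{eq:claim}
s\,|w_m(t)|\ge16\big(|b_m(t)|+3\big)\quad\Longrightarrow\quad I(t)\ge s/3 .
\end{equation}
For both values of $\tau$, oddness of $\tanh$ gives
\[
I(t)=\int_0^s\tanh\Big(b+\int_0^r\psi(w+a\rho)\,d\rho\Big)dr,\qquad w=w_m(t),\quad (a,b)=\pm\big(a_m(t),b_m(t)\big).
\]
The function $1-3\rho/(2r)$ has modulus at most one on $[0,r]$, and its integral against $w+a\rho$ equals $rw/4$. Therefore $\int_0^r|w+a\rho|\,d\rho\ge r|w|/4$ for every $a$. So the argument of $\tanh$ is at least $r|w|/4-|b|-1$. Under the hypothesis of~\eqref{eq:claim}, this is at least $2$ for $r\ge s/4$. Thus $I(t)\ge\frac34s\tanh2-\frac14s\ge s/3$, which proves the claim.

\medskip\noindent\textbf{Step 3: $w_m$ is large only on a small set.}
Put $C_3=10\,C_2^{2/3}$ and $\delta=C_3Q^{-2/3}$, and suppose $\delta\le1$. Let
\[
Z=\big\{t\in[0,1]:\ s\ge\delta,\ \ s\,|w_m(t)|\ge16(|b_m(t)|+3)\big\}.
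\]
By~\eqref{eq:claim}, $I\ge\delta/3$ on $Z$. On the interval $\{s\le\delta/6\}$, which has length $\delta/6$, we have $I\le\delta/6$. Hence $|I-\bar I|\ge\delta/12$ throughout one of these two sets. If $|Z|\ge\delta/6$, it follows that
\[
\|I-\bar I\|_2^2\ge\frac{\delta^3}{864}=\frac{1000}{864}\cdot\frac{C_2^2}{Q^2},
\]
contrary to~\eqref{eq:almostconstant}. So $|Z|<\delta/6$.

\medskip\noindent\textbf{Step 4: the recursion.}
The set $Z\cup\{s<\delta\}$ has measure at most $7\delta/6$, and on it $|w_m|\le\alpha_m$. Outside it, $|w_m|\le16(|b_m|+3)/\delta$. By~\eqref{eq:budget},
\[
\theta\alpha_{m-1}-2\ \le\ \tfrac76\,\delta\,\alpha_m+\frac{32\cdot2^mP}{\delta}.
\]
Dividing by $2^mP\ge2$ gives
\begin{equation}\label{eq:recursion}
\theta Q-1\ \le\ 3C_3\,Q^{-2/3}Q_m+\frac{32}{C_3}\,Q^{2/3}.
\end{equation}
Choose $Q_*\ge e$ so large that every $Q\ge Q_*$ satisfies
\[
C_3Q^{-2/3}\le1,\qquad 1+\frac{32}{C_3}Q^{2/3}\le\frac{\theta Q}2,\qquad \frac{\theta}{6C_3}Q^{5/3}\ge Q^{3/2}.
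\]
By~\eqref{eq:recursion}, $Q_{m-1}\ge Q_*$ then implies $Q_m\ge Q_{m-1}^{3/2}\ge Q_*$. Finally, set $\varepsilon=\min\{1/C_2,\,1/(2Q_*)\}$. Then $Q_0\ge Q_*$, and induction gives $Q_n\ge\exp((3/2)^n)$. Since $E\ge\alpha_n^2\ge Q_n^2$, the theorem follows.
\end{proof}

\begin{remark}[Sharpness]
By~\eqref{eq:lower} with $q=3$ and Lemma~\ref{lem:standard}, the fixed points in the third assertion have energy at most $9e^4(6d/\varepsilon^2)^{6\cdot3^{d+1}}$. Their energy is therefore $\exp(e^{\Theta(d)})$. No faster order of growth is possible for isolating driver sets when $T=1$ and $q$, $\kappa$ and $|y_\tau|$ are bounded.
\end{remark}

\begin{remark}[The admissible radius]
The zero-reference estimates of \cite[Section~3.2.2]{TC} depend only on $\Lambda_1$, $\Lambda_2$, $\|B\|$, $T$ and the smallest eigenvalue of the Gramian at $u=0$. For~\eqref{eq:example} we have $\cN_T(0)=M(0)\succeq c\,\mathrm{Id}$. Those estimates thus give a ball of targets around the origin whose radius and energy bound do not depend on $n$. By Theorem~\ref{thm:energy}, no refinement can enlarge this radius to $2$ and keep an energy bound that is less than doubly exponential in $d$.
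\end{remark}

\section{Conclusion}\label{s:conclusion}
The uniform coercivity proved in~\cite{TC} for fully actuated systems extends to all compatible drifts on a network exactly when the driver set is isolating. This can require about half of the nodes on a graph where two suffice for the HCM, and the exponent of the horizon in the coercivity bound can be $d^{\Theta(d)}$. Even under uniform coercivity, every fixed point of the synthesis can exceed the minimum energy by a factor doubly exponential in the dimension.

Theorem~\ref{thm:energy} concerns the map~\eqref{eq:S}, applied on one window to the system as given. It does not cover the minimum-energy synthesis of~\cite{TYC}, the windowed synthesis proposed in~\cite{TC}, or synthesis after a preliminary feedback. In~\eqref{eq:example}, such a feedback can cancel the terms $\psi(w_m)$. We do not know whether a comparable gap can survive every preliminary static feedback. It is also open whether it can occur with a bounded number of inputs.

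\appendix
\section{Deferred proofs}\label{s:proofs}

\subsection{Proof of Proposition~\ref{pro:forcing}}\label{ss:forcing}
\begin{proof}
Let $\cD$ be zero forcing, and suppose that $M$ is not uniformly coercive for some compatible drift. After reversing time, we obtain measurable maps $A_\nu:[0,T]\to\cA(\varsigma,\kappa)$ and solutions of $\dot p_\nu=A_\nu^\top p_\nu$ with $|p_\nu(0)|=1$ and $\|B^\top p_\nu\|_2\to0$. Along a subsequence, $p_\nu\to p$ uniformly and $A_\nu\to A$ weakly-$*$ in $L^\infty$. Since $\cA(\varsigma,\kappa)$ is closed and convex, $A$ takes its values there almost everywhere. Moreover $\dot p=A^\top p$, $|p(0)|=1$, and $p_i\equiv0$ for every driver $i$.

Suppose that $p$ vanishes identically at all black vertices and that $i$ forces $j$. Then $0=\dot p_i=A_{ji}p_j$ almost everywhere, so $p_j\equiv0$. By induction $p\equiv0$, a contradiction.

Now suppose that the forcing rule stops with a nonempty white set $F$. A black vertex has no edge into $F$, or a single loose one, or at least two. In each case, we can choose the gains of these edges to sum to zero, with the firm ones nonzero. Give every other edge the gain $1$. For $i\in F$, choose $A_{ii}$ so that $\sum_{j\in F}A_{ji}=0$, and set the other diagonal entries to zero. Then $\one_F^\top A=0$ and $\one_F^\top B=0$, so $(A,B)$ is uncontrollable.
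\end{proof}

\subsection{Proof of Lemma~\ref{lem:realization}}\label{ss:realization}
\begin{proof}
Put $T_0=1/(3d\kappa)$. Let $\cL$ be the compact convex set of matrices $L$ with $L\one=0$ whose off-diagonal entries satisfy the constraints defining $\cA(\varsigma,3\kappa)$.

\medskip\noindent\textbf{Step 1: reduction to zero row sums.}
Let $s\le T_0$, and let $A:[0,s]\to\cA(\varsigma,\kappa)$ have transition matrix $R$ from $0$ to $s$. Solve $\dot\eta=A\eta$ with $\eta(s)=\one$. Each coordinate of $\eta$ stays within $e^{1/3}-1<1/2$ of $1$. Set
\[
\Delta=\operatorname{diag}(\eta),\qquad \widetilde A=\Delta^{-1}A\Delta-\Delta^{-1}\dot\Delta .
\]
Then $\widetilde A\one=0$, and the off-diagonal entries of $\widetilde A$ are $A_{ji}\eta_i/\eta_j$. Hence $\widetilde A$ takes values in $\cL$. Its transition matrix is $\widetilde R=\Delta(s)^{-1}R\Delta(0)=R\Delta(0)$. The columns of $B$ are basis vectors, so
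\begin{equation}\label{eq:gauge}
|B^\top\widetilde R^\top\lambda|\le\tfrac32\,|B^\top R^\top\lambda| .
\end{equation}

\medskip\noindent\textbf{Step 2: the drift.}
Fix $L_*\in\cL$. Choose smooth maps $L_1,L_2,\ldots:\R\to\cL$, equal to $L_*$ outside $[-1,2]$, whose restrictions to $[0,T_0]$ are $L^1$-dense among measurable maps into $\cL$. This is possible by mollification, since $\cL$ is convex. Choose $r_1\ge4$ and $r_{\nu+1}\ge r_\nu+4$ with $e^{r_\nu-1}\ge\sup\|L_\nu'\|$.

Define $\Omega:\R\to\cL$ by $\Omega(e^{r_\nu+r})=L_\nu(r)$ for $r\in[-1,2]$, and $\Omega=L_*$ elsewhere. Then $\Omega$ is smooth and $\|\Omega'\|\le1$. Set
\[
N_j(x)=x_j+\sum_{i=1}^d\int_0^{x_i}\Omega_{ji}(\xi)\,d\xi ,\qquad 1\le j\le d .
\]
The $(j,i)$ entry of $DN(x)-\mathrm{Id}$ is $\Omega_{ji}(x_i)$. Hence $N$ satisfies Assumption~\ref{ass:drift} and is $3d\kappa$-compatible.

Write $\phi_s=\Phi_{0,s}$. We have $N(\xi\one)=\xi\one$ and $DN(\xi\one)=\mathrm{Id}+\Omega(\xi)$. Therefore $\phi_r(e^{r_\nu}\one)=e^{r_\nu+r}\one$, and for $s\le T_0$ the matrix $D\phi_s(e^{r_\nu}\one)$ is $e^s$ times the transition matrix of $L_\nu$ from $0$ to $s$. Transition matrices depend continuously on the coefficients in $L^1$. By density, \eqref{eq:gauge} and $\frac32e^{1/3}<3$,
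\begin{equation}\label{eq:pointwise}
\inf_x|B^\top D\phi_s(x)^\top\lambda|\le3\mu_\lambda(s)\qquad(0\le s\le T_0).
\end{equation}

\medskip\noindent\textbf{Step 3: the control.}
Fix $\lambda$, $x^0$, $T\le T_0$ and $\epsilon\in(0,1)$. The function $f(t,x)=|B^\top D\phi_{T-t}(x)^\top\lambda|^2$ is bounded and continuous, and it is Lipschitz in $t$ uniformly in $x$. Hence $f_*(t)=\inf_xf(t,x)$ is continuous.

For every time, there is a free trajectory $\xi$ with $f(t,\xi(t))<f_*(t)+\epsilon$ near that time. By compactness, $[0,T]$ splits into finitely many intervals, on each of which one free trajectory has this property. By Proposition~\ref{pro:forcing} and Lemma~\ref{lem:standard}, any state can be steered to any other in any positive time. On each interval, steer onto its free trajectory during the first fraction $\epsilon$ of the interval, and then set $u=0$. The resulting bounded control satisfies
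\[
\lambda^\top\cN_T(u,x^0)\lambda\le\int_0^Tf_*(t)\,dt+\epsilon T\,(1+\sup f).
\]
Let $\epsilon\to0$ and use~\eqref{eq:pointwise}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:criterion}}\label{ss:criterion}
We first show that a set which no driver isolates can be hidden from all drivers at once.

\begin{lemma}\label{lem:cancel}
Suppose that no driver isolates the nonempty set $X$, and let $\lambda=\one_X$. There are $\varsigma$, $\kappa$ and $s_*>0$ such that $\mu_\lambda(s)=0$ for $0<s\le s_*$.
\end{lemma}

\begin{proof}
We use matrices with zero diagonal and write $\omega_{ij}$ for the gain of $i\to j$. The equation in~\eqref{eq:mu} becomes
\begin{equation}\label{eq:adjointgraph}
\dot p_i=\sum_{j:\,i\to j}\omega_{ij}\,p_j,\qquad p(0)=\lambda .
\end{equation}
Let $\ell(i)$ be the distance from $i$ to $X$. If $\ell(i)=\infty$, then $p_i\equiv0$, so we discard these vertices. Call a remaining vertex \emph{rigid} if it isolates $X$, and \emph{flexible} otherwise. All remaining drivers are flexible. A \emph{successor} of $i$ is an out-neighbour $j$ with $\ell(j)=\ell(i)-1$.

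Given bounded functions $\omega_{ij}$ on $[0,1]$, use the gains $\omega_{ij}(r/s)$ on $[0,s]$ and put $g_i(r)=s^{-\ell(i)}p_i(sr)$. Then
\begin{equation}\label{eq:scaled}
\dot g_i=\sum_{j:\,i\to j}s^{1+\ell(j)-\ell(i)}\,\omega_{ij}\,g_j,\qquad g(0)=\one_X,\qquad r\in[0,1].
\end{equation}
The exponents of $s$ are nonnegative integers, and they vanish exactly for successors. Thus~\eqref{eq:scaled} extends smoothly to $s=0$, where only successors remain in the sum.

\medskip\noindent\textbf{Step 1: the limit $s=0$.}
A rigid vertex outside $X$ has a single successor, which is rigid. A flexible vertex is of exactly one of three types:
\begin{itemize}
\item[(a)] it has a flexible successor;
\item[(b)] it has at least two successors, and all its successors are rigid;
\item[(c)] it has a single successor, which is rigid, and the edge to it is loose.
\end{itemize}
At each vertex of type (b), give the sign $-1$ to one edge leading to a successor. Give the sign $+1$ to all other edges. Initially, let each gain equal the sign of its edge. We will change only gains that leave flexible vertices. Hence $g_i(r)=r^{\ell(i)}/\ell(i)!>0$ on $(0,1]$ for every rigid $i$.

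By induction on $\ell(i)$, we arrange two properties for every flexible $i$: that $g_i(1)=0$, and that $g_i$ takes nonzero values of alternating signs at $d+1-\ell(i)$ points of $(0,1)$.

Put $h=d+2-\ell(i)\ge3$. There are disjoint closed intervals $J_1<\dots<J_h$ of positive length in $(0,1)$, successors $j_1,\dots,j_h$ of $i$, and signs $\sigma_1,\dots,\sigma_h$ such that:
\begin{itemize}
\item $\sigma_mg_{j_m}$ does not vanish on $J_m$, and its sign there alternates with $m$;
\item $\sigma_m$ is the sign of the edge $i\to j_m$ whenever that edge is firm.
\end{itemize}
In case (a), apply the induction hypothesis to a flexible successor. In case (b), alternate between two edges of opposite signs. In case (c), take $\sigma_m=(-1)^m$.

Add $\vartheta_m\sigma_m\one_{J_m}$ to $\omega_{ij_m}$, with $\vartheta_m\ge0$. Firm gains keep their signs and have modulus at least one. Choose $\vartheta_1,\dots,\vartheta_{h-1}$ in turn, so large that at the right endpoint of $J_m$ the function $g_i$ has the sign of $\sigma_mg_{j_m}$ on $J_m$. Enlarge $\vartheta_{h-1}$ so that, when $\vartheta_h=0$, the value $g_i(1)$ also has the $(h-1)$st of these signs. Now $g_i(1)$ is affine in $\vartheta_h$, with a nonzero slope of the opposite sign. So it vanishes at some $\vartheta_h>0$. This completes the induction.

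\medskip\noindent\textbf{Step 2: small $s>0$.}
For each flexible $i$, regard its last coefficient $\vartheta_h$ as a variable $\zeta_i>0$, and keep the others fixed. By~\eqref{eq:scaled}, the vector $(g_i(1))_{i\text{ flexible}}$ is a smooth function of $(s,\zeta)$. At $s=0$, its $i$th entry depends only on $\zeta_i$ and on the $\zeta_j$ with $\ell(j)<\ell(i)$. At the point found in Step~1, this vector vanishes, and its Jacobian in $\zeta$ is triangular with nonzero diagonal.

The implicit function theorem gives positive, bounded $\zeta(s)$ for $0\le s\le s_*$ such that $g_i(1)=0$ for every flexible $i$. Thus $B^\top p(s)=0$. All the matrices used belong to a single set $\cA(\varsigma,\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
The implication $2\Rightarrow3$ is immediate.

\medskip\noindent\textbf{Proof of $1\Rightarrow2$ and of~\eqref{eq:lower}.}
Put $\beta=\min\{T,1\}/(6d\kappa^2)$, and define
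\[
\delta_0=1,\qquad s_j=\beta^q\delta_j,\qquad \delta_{j+1}=s_j^{\,q}\qquad(0\le j<d).
\]
Then $\delta_d=\beta^{q^2(q^d-1)/(q-1)}\ge\beta^{2q^{d+1}}$.

Let $\lambda\in\R^d$ satisfy $\max_l|\lambda_l|=1$. At most $d-1$ of the numbers $|\lambda_l|$ are smaller than $1$. Hence one of the $d$ intervals $(\delta_{j+1},\delta_j)$ contains none of them. Fix this $j$ and let $X=\{l:|\lambda_l|\ge\delta_j\}$. Some driver $i$ isolates $X$ by a path of length $\ell<q$.

Let $s=|\tau-t|\in[s_j/2,s_j]$. The matrix $R=D\Phi_{t,\tau}(x_u(t))$ is the transition matrix, over a time $s$, of a system with values in $\cA(\varsigma,\kappa)$ if $\tau=T$, and in $\cA(-\varsigma,\kappa)$ if $\tau=0$. Expand it in its Peano--Baker series $R=\sum_{m\ge0}R^{(m)}$. The vector $R^{(m)}e_i$ has $\ell^1$ norm at most $(d\kappa s)^m/m!$, and $d\kappa s\le1$.

For $m\le\ell$, the only contribution to the coordinates in $X$ comes from the isolating path. Its gains have constant signs, so this contribution has modulus at least $(s/\kappa)^\ell/\ell!$. Outside $X$ we have $|\lambda_l|\le\delta_{j+1}$. Consequently
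\[
|\lambda^\top Re_i|\ \ge\ \delta_j\frac{(s/\kappa)^\ell}{\ell!}-e\,\delta_{j+1}-e\,\frac{(d\kappa s)^{\ell+1}}{\ell!}.
\]
The last term is at most half of the first, because $e(d\kappa^2)^qs_j\le\delta_j/2$. Since $\ell!\le d^\ell$ and $s\ge s_j/2$,
\[
\frac{\delta_j}2\cdot\frac{(s/\kappa)^\ell}{\ell!}\ \ge\ \frac{\delta_j}{2}\Big(\frac{s_j}{2d\kappa}\Big)^{q-1}
=\frac{\delta_{j+1}}{2\beta^q(2d\kappa)^{q-1}}\ \ge\ 3^q\,\delta_{j+1}.
\]
Thus $|\lambda^\top Re_i|\ge2\delta_{j+1}$ on a time interval of length $s_j/2$. Using $s_j\ge d\,\delta_{j+1}$ and $|\lambda|^2\le d$, we conclude that
\[
\lambda^\top\cN_\tau(u)\lambda\ \ge\ 2s_j\delta_{j+1}^2\ \ge\ \delta_d^3\,|\lambda|^2\ \ge\ \beta^{6q^{d+1}}|\lambda|^2 .
\]

\medskip\noindent\textbf{Proof of $3\Rightarrow1$.}
Suppose that $\cD$ is not isolating. If it is not zero forcing, Proposition~\ref{pro:forcing} gives a linear drift whose Gramians are singular. If it is zero forcing, Lemmas~\ref{lem:cancel} and~\ref{lem:realization} give a smooth autonomous compatible drift $N$ and a horizon $T_1>0$ on which $\cN_{T_1}$ is not uniformly coercive.

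The drift $(T_1/T)N$ is also compatible. After rescaling time, its Gramians on $[0,T]$ are $T/T_1$ times those of $N$ on $[0,T_1]$. This settles the case $\tau=T$. Finally, for an autonomous drift, $\cN_T$ along a controlled trajectory $x(\cdot)$ equals $\cN_0$ for the opposite drift along $x(T-\cdot)$. This settles the case $\tau=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exponent}}\label{ss:exponent}
\begin{proof}
\textbf{Step 1: the network.}
The vertices are $a_m,b_m,c_m,z_m,v_m$ for $1\le m\le n$. The drivers are the $a_m$, $b_m$ and $c_m$. Write $c_0$ for $v_n$. The edges are
\[
\begin{array}{lllll}
\text{firm:}& a_m\to z_1,& b_m\to z_m,& z_m\to v_m,& z_m\to z_{m+1}\ \ (m<n);\\[2pt]
\text{loose:}& c_m\to c_{m-1},& b_m\to c_1,& a_m\to c_{m+1}\ \ (m<n),& a_m\to v_{m-1}\ \ (m>1).
\end{array}
\]
Let $X$ be nonempty and contain no driver. If $z_m\in X$, then $b_m$ isolates $X$. If $X$ contains no $z_m$, let $m$ be the least index with $v_m\in X$. The firm path $a_m\to z_1\to\dots\to z_m\to v_m$ has length $m+1$. Every other path from $a_m$ to $X$ has length at least $m+2$. So the driver set is isolating, and hence zero forcing, as in the proof of Corollary~\ref{cor:inputs}.

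We use Lemma~\ref{lem:realization} with positive signs and $\kappa=6$. For $T\le1/(18d)$, take $\lambda=\sum_m\epsilon_me_{v_m}$, where
\[
\epsilon_n=1,\qquad \epsilon_{n-1}=T^n,\qquad \epsilon_{m-1}=\epsilon_m^{\,m+1}\quad(1<m<n).
\]
Then $|\lambda|\ge1$, $\epsilon_1\le\dots\le\epsilon_n$ and $\epsilon_1=T^{n\cdot n!/2}$.

\medskip\noindent\textbf{Step 2: the gains.}
Fix $s\in(0,T]$ and consider~\eqref{eq:adjointgraph} on $[0,s]$. Give the firm edges the gain $1$, and the edges $c_m\to c_{m-1}$ the gain $6(1-2r/s)$. By induction on $m$,
\[
p_{c_m}(r)=\frac{\big(6r(1-r/s)\big)^m}{m!}.
\]
So $p_{c_m}(s)=0$ for $m\ge1$. The mean of $6r(1-r/s)$ on $[0,s]$ is $s$, and Jensen's inequality gives $\int_0^sp_{c_m}\,dr\ge s^{m+1}/m!$.

The remaining loose edges get constant gains in $[-6,0]$. They leave vertices that have no incoming edge, so each choice affects only one coordinate of $p$. With a suitable gain:
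\begin{itemize}
\item $b_m\to c_1$ subtracts from $p_{b_m}(s)$ any prescribed amount in $[0,6s^2]$;
\item $a_m\to c_{m+1}$ subtracts from $p_{a_m}(s)$ any prescribed amount in $[0,6s^{m+2}/(m+1)!]$;
\item $a_m\to v_{m-1}$ subtracts from $p_{a_m}(s)$ any prescribed amount in $[0,6\epsilon_{m-1}s]$.
\end{itemize}

\medskip\noindent\textbf{Step 3: cancellation.}
The firm edge leaving $b_m$ contributes $\sum_{l\ge m}\epsilon_ls^{l-m+2}/(l-m+2)!\le s^2$ to $p_{b_m}(s)$. So we can make $p_{b_m}(s)=0$.

The firm edge leaving $a_m$ contributes $\sum_{l=1}^n\epsilon_ls^{l+1}/(l+1)!$ to $p_{a_m}(s)$. The terms with $l<m$, if there are any, sum to at most $\epsilon_{m-1}s$. The terms with $l>m$, if there are any, sum to at most $s^{m+2}/(m+1)!$. The term $l=m$ is bounded as follows:
\begin{itemize}
\item if $m<n$ and $s\ge\epsilon_m$, it is at most $s^{m+2}/(m+1)!$;
\item if $1<m<n$ and $s<\epsilon_m$, it is at most $\epsilon_m^{m+1}s=\epsilon_{m-1}s$;
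\item if $m=n$, it is at most $T^ns=\epsilon_{n-1}s$.
\end{itemize}
So we can make $p_{a_m}(s)=0$ unless $m=1$ and $s<\epsilon_1$. In that case we can cancel everything except $\epsilon_1s^2/2$.

Hence $\mu_\lambda(s)=0$ for $\epsilon_1\le s\le T$, and $\mu_\lambda(s)\le\epsilon_1s^2/2$ for $s<\epsilon_1$. The drift of Lemma~\ref{lem:realization} depends neither on $T$ nor on $\lambda$, and it satisfies
\[
\inf_u\lambda_{\min}\big(\cN_T(u,x^0)\big)\le\frac9{20}\,\epsilon_1^7\le T^{(n+1)!}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:adjoint}}\label{ss:adjoint}
\begin{proof}
Let $C_0\ge1$ be an absolute constant such that
\[
|\xi|\le C_0\,\big\|\xi_0+\xi_1r+\xi_2r^2/2\big\|_{L^2(0,1)}\qquad\text{for all }\xi\in\R^3 .
\]
By symmetry, the same inequality holds on $(-1,0)$. Set $\theta=1/(2C_0)$ and $\gamma=\lambda_{v_0}$.

We treat both Gramians together, taking $\tau=1$ for $M$. In each case the quadratic form at $\lambda$ equals $\|h\|_2^2$, where $h(t)=B^\top p(t)$ and $p$ solves the adjoint equation with $p(\tau)=\lambda$. For $M$, this equation is taken along $x_u$. For $\cN_\tau$, it is taken along the free trajectory through $x_u(t)$ at time $t$, so a different $p$ is used for each $t$.

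The coordinates $p_{v_m}=\lambda_{v_m}$ are constant. With $\lambda_{v_{n+1}}=0$ and $1\le m\le n$, the others satisfy
\[
\begin{aligned}
\dot p_{b_m}&=2^{-m}\gamma\,\psi'(b_m), &\qquad \dot p_{w_m}&=-\lambda_{v_m}-\psi'(w_m)\,p_{b_m},\\
\dot p_{a_m}&=-p_{w_m}+\theta\,\psi'(a_m)\lambda_{v_{m+1}}, &\qquad \dot p_{a_0}&=-\varepsilon\gamma+\theta\,\psi'(a_0)\lambda_{v_1}.
\end{aligned}
\]
Put $r=\tau-t$. Since $|\psi'|\le1$ and $|r|\le1$, integration gives
\begin{align}
|h_{b_m}(t)-\lambda_{b_m}|&\le2^{-m}|\gamma|,\label{eq:hb}\\
\big|h_{a_m}(t)-\lambda_{a_m}-\lambda_{w_m}r-\lambda_{v_m}r^2/2\big|&\le\theta|\lambda_{v_{m+1}}|+\pi_m,\label{eq:ha}\\
|h_{a_0}(t)-\lambda_{a_0}-\varepsilon\gamma r|&\le\theta|\lambda_{v_1}|.\label{eq:h0}
\end{align}
Here $\pi_m$ is any bound, valid for all $t$, on the integral of $|p_{b_m}|$ between $t$ and $\tau$.

For $M$ we have $p_{b_m}=h_{b_m}$, so we may take $\pi_m=\|h_{b_m}\|_2$. For $\cN_\tau$ we have $|p_{b_m}|\le|\lambda_{b_m}|+2^{-m}|\gamma|$, so by~\eqref{eq:hb} we may take $\pi_m=\|h_{b_m}\|_2+2^{1-m}|\gamma|$. The vector $\pi=(\pi_m)$ thus satisfies
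\begin{equation}\label{eq:pi}
|\pi|\le\|h\|_2\ \text{ for }M,\qquad |\pi|\le\|h\|_2+2|\gamma|\ \text{ for }\cN_\tau .
\end{equation}

Let $\Xi$ be the Euclidean norm of $(\lambda_{a_m},\lambda_{w_m},\lambda_{v_m})_{1\le m\le n}$. Apply the definition of $C_0$ to~\eqref{eq:ha} and take the $\ell^2$ norm in $m$. This gives $\Xi\le C_0(\|h\|_2+\theta\Xi+|\pi|)$. Using also~\eqref{eq:h0} and~\eqref{eq:hb}, we obtain
\[
\Xi\le2C_0\big(\|h\|_2+|\pi|\big),\qquad
|(\lambda_{a_0},\varepsilon\gamma)|\le C_0\|h\|_2+\frac\Xi2,\qquad
\Big(\sum_m\lambda_{b_m}^2\Big)^{1/2}\le\|h\|_2+|\gamma| .
\]
For $\cN_\tau$, these inequalities and~\eqref{eq:pi} bound $|\lambda|$ by an absolute multiple of $\|h\|_2+|\gamma|$. For $M$, they give $\Xi\le4C_0\|h\|_2$ and $|(\lambda_{a_0},\varepsilon\gamma)|\le3C_0\|h\|_2$. Hence they bound $|\lambda|$ by an absolute multiple of $\|h\|_2/\varepsilon$.
\end{proof}

\end{document}
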